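# Low-rank SDP relaxations for quadratic programs with signed graph structures: an excluded grid theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite (SDP) relaxation of a quadratically constrained quadratic program (QCQP) has a rank-one solution when the signs of the data form a bipartite structure. It has a low-rank solution when the sparsity graph has small treewidth. We determine all classes of sign patterns that guarantee a solution of bounded rank, whatever the numbers of variables and constraints. There is a single obstruction: a square grid in which the edges of one boundary row carry both signs. The rank is bounded if and only if one such grid is excluded as a signed minor. No assumption is made on the underlying graph. The same obstruction governs the signed Colin de Verdière parameter, and the rank bound also holds when the signs are read from the feasible set of the dual SDP.

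**Key words.** Quadratically constrained quadratic programs, Semidefinite relaxations, Low-rank solutions, Signed graph minors, Colin de Verdière parameter.

**AMS Classification.** 90C20, 90C22, 05C22, 05C50, 05C83.

## 1 Introduction

Given symmetric matrices $Q^0,\dots,Q^m$ and $b\in\mathbb R^m$, consider the QCQP

$$\min\{x^TQ^0x : x^TQ^px\le b_p,\ p=1,\dots,m\}.\tag{P}$$

Its standard SDP relaxation and the dual of that relaxation are

$$\min\{Q^0\bullet X : Q^p\bullet X\le b_p,\ p=1,\dots,m,\ X\succeq O\},\tag{$\mathrm P_R$}$$

$$\max\Big\{-b^Ty : S(y):=Q^0+\sum_p y_pQ^p\succeq O,\ y\ge0\Big\}.\tag{$\mathrm D_R$}$$

An optimal $X$ of rank one solves (P). An optimal $X$ of rank $d$ shows that the relaxation gap closes once each scalar variable is replaced by a vector in $\mathbb R^d$. We ask when the positions and signs of the nonzero data force $d$ to be bounded.

Two kinds of sufficient conditions are known. The first uses signs. Kim and Kojima [12] proved exactness for nonpositive off-diagonal data, and Sojoudi and Lavaei [22] extended this to a sign condition on cycles. Azuma, Fukuda, Kim and Yamashita [4] showed that, on bipartite graphs, it suffices to test the signs of the dual feasible matrices $S(y)$. They left the treatment of more general structures open. See [14] for recent work on exactness for sparse QCQPs. Beyond rank one, Tanigawa [23] obtained rank at most three for signed graphs with no odd-$K_4$ minor. Arav, Hall, Li and van der Holst [2, 3] introduced the related signed Colin de Verdière parameter $\nu$ and characterized $\nu\le1$ and $\nu\le2$.

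The second kind ignores signs. Treewidth $w$ guarantees rank at most $w+1$; see Laurent and Varvitsiotis [15] and Madani et al. [17]. When signs are unrestricted, bounded treewidth is also necessary, by the work of Colin de Verdière [6] and the grid theorem. Neither kind of condition explains the other, since bipartite graphs can have arbitrarily large treewidth.

We give a necessary and sufficient condition. Let $D_t$ be the sign pattern on the $t\times t$ grid in which the entries on the top row may have either sign and all other off-diagonal entries are nonpositive. Our contributions are as follows.

- If the sign pattern has no $D_t$ minor, then every solvable $(\mathrm P_R)$ has an optimal solution of rank at most $f(t)$, for a function $f$ of $t$ alone.
- If the sign pattern has a $D_{2k^2}$ minor, then some relaxation with this pattern has only solutions of rank at least $k$.
- The same two statements hold for $\nu$.
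- The upper bound applies to the pattern produced by the dual sign test of [4], even when the data matrices are sign-indefinite.

Each of the classes above excludes some $D_t$. The grid $D_t$ is a close relative of the *parity vortex*, one of the two obstructions in the grid theorem of Choi et al. [5] for odd-cycle-packing-treewidth. Their other obstruction, a cylinder encircled by many odd cycles, does not force large rank, even when crossings are added as in the following example.

**Example 1.1.** Let $n\ge7$ be odd. Take the Cartesian product of an $n$-cycle and an $n$-vertex path. On one of the two end cycles, join all pairs of vertices at distance three. Consider QCQPs on this graph with nonnegative off-diagonal data. The treewidth, the genus and the number of disjoint odd cycles all grow with $n$. Nevertheless, the rank is bounded by an absolute constant.

Section 2 states the main results and the graph-theoretic tools. Section 3 studies kernels of dual matrices. Section 4 treats graphs that are almost embedded in a surface, and Section 5 treats arbitrary graphs. Section 6 constructs instances of large rank and returns to Example 1.1. Section 7 concludes.

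## 2 Preliminaries

### 2.1 Signed sparsity patterns

In a *signed graph* $G$ with vertex set $V$, each edge $e$ is *even* ($\sigma_e=1$) or *odd* ($\sigma_e=-1$). There are no loops, but two vertices may be joined by one edge of each sign. The sign of a path or cycle is the product of its edge signs, so two parallel edges form an odd cycle. A signed graph with no odd cycle is *balanced*.

*Switching* at a vertex reverses the signs of its edges. A *minor* is obtained by deletions, switchings and contractions of even edges, discarding loops and repeated edges. Statements about $K_h$ minors and unsigned grid minors refer to the underlying graph. For $t\ge2$, $D_t$ is the $t\times t$ grid with all edges even, together with an odd edge parallel to each edge of the top row.

The *signed sparsity pattern* of (P) has an even edge $ij$ if some $Q^p_{ij}<0$, and an odd edge $ij$ if some $Q^p_{ij}>0$. For nonnegative off-diagonal data, balanced thus means bipartite.

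Following [2], let $\mathcal S(G)$ be the set of symmetric matrices $M$ such that, for $i\ne j$:

- $M_{ij}=0$ if $i,j$ are nonadjacent;
- $M_{ij}<0$ if they are joined only by an even edge;
- $M_{ij}>0$ if they are joined only by an odd edge.

Let $\overline{\mathcal S}(G)$ be its closure. The parameter $\nu(G)$ is the largest nullity of a positive semidefinite $M\in\mathcal S(G)$ with the *Strong Arnold Property*: no nonzero symmetric $X$ with $MX=O$ vanishes on the diagonal and on all edges. It is minor-monotone [2].

We say that $Y$ *dominates* $X$ if $Y_{ii}=X_{ii}$ for all $i$ and $\sigma_eY_{ij}\ge\sigma_eX_{ij}$ for every edge $e=ij$. In that case

$$M\bullet Y\le M\bullet X\qquad\text{for all }M\in\overline{\mathcal S}(G).\tag{1}$$

If equality holds for some $M\in\mathcal S(G)$, then $Y$ and $X$ agree on all edges. Let $r(G)$ be the least $d$ such that every $X\succeq O$ is dominated by some $Y\succeq O$ of rank at most $d$.

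**Lemma 2.1.**

(a) *$r(G)$ is the least $d$ such that every $(\mathrm P_R)$ with data in $\overline{\mathcal S}(G)$ that has an optimal solution has one of rank at most $d$.*

(b) *$r$ is minor-monotone.*

(c) *$\nu(G)\le r(G)$.*

*Proof.* (a) By (1), a positive semidefinite matrix dominating an optimal solution is optimal. Conversely, the conditions for dominating a given $X$ are constraints with data in $\overline{\mathcal S}(G)$.

(b) Deletion and switching are immediate. If an even edge $ij$ is contracted, give both $i$ and $j$ the Gram vector of the contracted vertex. By the Cauchy–Schwarz inequality, their Gram vectors coincide in every dominating positive semidefinite matrix.

(c) Let $M$ attain $\nu(G)$, and let $X\succeq O$ have range $\ker M$. If $Y\succeq O$ dominates $X$, then $M\bullet Y=0$ by (1). Hence $M(Y-X)=O$, and $Y-X$ vanishes on the diagonal and on all edges. Thus $Y=X$. ∎

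### 2.2 Main results

**Theorem 2.2.** *There is a function $f$ such that, for every signed graph $G$:*

(i) *if $G$ has no $D_t$ minor, then $\nu(G)\le r(G)\le f(t)$;*

(ii) *if $G$ has a $D_{2k^2}$ minor, then $r(G)\ge\nu(G)\ge k$.*

*Hence each of $r$ and $\nu$ is bounded on a class of signed graphs if and only if some $D_t$ is a minor of no member of the class.*

Part (i) is proved in Sections 3–5 and part (ii) in Section 6.

For the dual version, define a signed graph $G_D$ as follows. For each pair $k\ne\ell$ with some $Q^p_{k\ell}\ne0$, include an even edge if the system
$$y\ge0,\qquad S(y)\succeq O,\qquad S(y)_{k\ell}\le0$$
is solvable. Include an odd edge if it is solvable with the last inequality reversed. Under the exactness condition of [4], $G_D$ is bipartite and has only odd edges.

**Corollary 2.3.** *Suppose that $(\mathrm P_R)$ and $(\mathrm D_R)$ have optimal solutions with equal values. If $G_D$ has no $D_t$ minor, then $(\mathrm P_R)$ has an optimal solution of rank at most $f(t)$.*

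*Proof.* Let $X^*,y^*$ be optimal, so that $S(y^*)\in\mathcal S(G_D)$. Choose $Y\succeq O$ of rank at most $f(t)$ dominating $X^*$ with respect to $G_D$. Then $0\le S(y^*)\bullet Y\le S(y^*)\bullet X^*=0$. Hence $Y$ agrees with $X^*$ in every entry that occurs in $(\mathrm P_R)$. ∎

### 2.3 Results from graph minor theory

A *separation* $(A,A')$ satisfies $A\cup A'=V$ and has no edge between $A\setminus A'$ and $A'\setminus A$. Its *order* is $|A\cap A'|$. A *tangle* $\mathcal T$ of order $\theta$ contains one orientation $(A,A')$ of each separation of order less than $\theta$, in such a way that no three of the graphs $G[A]$ cover $G$. Subsets of these sets $A$ are called *small*. The tangle *controls* a $K_h$ minor if no branch set lies in the small side of a separation of order less than $h$. We use two standard facts from [20].

First, $\mathcal T$ defines a matroid on $V$. The rank of a set is the least order of a separation whose small side contains it, or $\theta$ if there is none. Write $\partial F$ for the set of vertices of $F$ with a neighbor outside $F$. If $F$ is a flat of rank $p<\theta$, then the small side witnessing its rank must equal $F$. Hence

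$$(F,(V\setminus F)\cup\partial F)\in\mathcal T\qquad\text{and}\qquad|\partial F|=p.\tag{2}$$

Second, for $|Z|\le\theta-2$, the tangle selects a block $B_Z$ of $G-Z$. It satisfies $V(B_Z)\subseteq A'$ whenever $(A,A')\in\mathcal T$ and $|(A\cap A')\setminus Z|\le1$. Every component of $G-Z-V(B_Z)$ is small.

A graph $H$ is *$\alpha$-almost embedded* if it is an edge-disjoint union $H_0\cup H_1$ as follows.

- $H_0$ is drawn without crossings in a compact connected surface $\Sigma$ of Euler genus at most $\alpha$ with one boundary component.
- The drawing meets $\partial\Sigma$ exactly in the common vertices $w_1,w_2,\dots$ of $H_0$ and $H_1$, in this order.
- $H_1$, the *vortex*, has a path decomposition with *bags* $X_1,X_2,\dots$ such that $w_i\in X_i$ and $|X_i|\le\alpha$.

We use the theorems of Menger, Ramsey, Dilworth and Kővári–Sós–Turán, the grid theorem, and the following results.

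**(G1)** (Mader.) Simple graphs with no $K_h$ minor have average degree bounded in terms of $h$. Hence, in such a graph, any family of disjoint connected subgraphs has a subfamily of proportional size whose members are pairwise nonadjacent.

**(G2)** ([13]; see also [1].) For every $h$ there is $\Delta$ with the following property. Every $K_h$-minor-free graph with nonnegative edge lengths has a random vertex partition in which vertices of the same part are at distance at most $\Delta$, and each ball of radius $5$ lies in one part with probability at least $11/12$.

**(G3)** ([10, Proposition 3.9].) The minors of $\alpha$-almost embedded graphs have bounded local treewidth. In particular, for some $\lambda=\lambda(\alpha)$, none of them is a $\lambda\times\lambda$ grid together with a vertex adjacent to all grid vertices. So these graphs also exclude a fixed complete minor.

**(G4)** ([18, 1.2].) Let $k\le g$, and let $\mathcal T$ have sufficiently large order in terms of $g$. For any $k$ vertices independent in the tangle matroid, there is a $g\times g$ grid minor in which the first $k$ branch sets of the top row each contain one of these vertices.

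**(G5)** ([9].) For every $t$ there is $h$ such that, if $G$ has no $D_t$ minor and a tangle of order greater than $h$ controls a $K_h$ minor, then $B_Z$ is balanced for some $Z$ with $|Z|\le h-2$.

The statement in [9] is that a sufficiently large complete minor yields either an odd $K_\ell$ minor, or a set $Z$ of fewer than $8\ell$ vertices such that the unique block of $G-Z$ meeting all branch sets disjoint from $Z$ is bipartite. To obtain (G5), subdivide each even edge once, and note that an odd $K_\ell$ contains $D_t$ for large $\ell$.

**(G6)** ([21, (3.1)].) For every $h$ there is $\alpha\ge3$ with the following property. If a tangle of sufficiently large order controls no $K_h$ minor, then there are disjoint sets $Z_0,U\subseteq V$ with $|Z_0|\le\alpha$ such that:

- the components of $G-Z_0-U$, called *flaps*, are small;
- the *torso* is $\alpha$-almost embedded, where the torso is the graph on $U$ joining two vertices if they are adjacent in $G$ or have neighbors in a common flap;
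- a flap with more than three neighbors in $U$ has all of them in one bag.

The passage from [21] to the torso is standard; see the proof of Theorem 4 in [7]. We have merged the boundedly many vortices into one by joining their boundary components with bands and concatenating their decompositions.

## 3 Kernels of dual matrices

Throughout this section, $M\in\mathcal S(G)$ is positive semidefinite and has nullity $d$. Choose vectors $u_v\in\mathbb R^d$ such that
$$\ker M=\{(\xi\cdot u_v)_{v\in V}:\xi\in\mathbb R^d\}.$$
For $S\subseteq V$, put $\langle S\rangle=\operatorname{span}\{u_v:v\in S\}$ and $\rho(S)=\dim\langle S\rangle$. Since $M\succeq O$, the kernel of a principal submatrix $M[U]$ consists of the kernel vectors of $M$ supported in $U$.

Let $\Gamma\subseteq G$ have an edge $ij$ of sign $-\operatorname{sgn}M_{ij}$ whenever $i\neq j$ and $M_{ij}\ne0$. For $x\in\ker M$, let $\Gamma_x$ be the subgraph on $\operatorname{supp}x$ formed by the edges with $M_{ij}x_ix_j<0$.

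### 3.1 Supports and Schur complements

**Lemma 3.1.** *Let $x\in\ker M$.*

(a) *The components of $\Gamma_x$ and of $\Gamma[\operatorname{supp}x]$ have the same vertex sets. The restriction of $x$ to each of them is in $\ker M$.*

(b) *Suppose that $x_z=0$ and $z$ is adjacent in $G$ to $\operatorname{supp}x$. Then $G$ has edges $e=zv$ and $e'=zv'$ with $\sigma_ex_v>0>\sigma_{e'}x_{v'}$. They form an odd cycle with any $v$–$v'$ path in $\Gamma_x$.*

(c) *$\langle A\rangle\cap\langle A'\rangle=\langle A\cap A'\rangle$ for every separation $(A,A')$ of $G$.*

*Proof.* (a) Expand $0=x^TMx$ along the components of $\Gamma_x$. Each component contributes a nonnegative term, and each edge of $\Gamma$ between components contributes a positive term. So there are no such edges, and all terms vanish.

(b) If $z$ has parallel edges to a vertex of $\operatorname{supp}x$, take those. Otherwise row $z$ of $Mx=0$ has a nonzero term, and hence terms of both signs. A $v$–$v'$ path in $\Gamma_x$ has the sign of $x_vx_{v'}$.

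(c) By (a), a kernel vector vanishing on $A\cap A'$ is the sum of one vanishing on $A$ and one vanishing on $A'$. Take orthogonal complements. ∎

By (a) and (b), if $G$ is connected and balanced, then no nonzero kernel vector has a zero entry, and so $d\le1$. This is the rank estimate behind the exactness theorem of [4].

**Lemma 3.2.** *Let $U\subseteq V$. Let $H'$ be the signed graph on $U$ with an edge $uv$ of sign $\sigma$ whenever $G$ has a $u$–$v$ path of sign $\sigma$ with no inner vertex in $U$. Then there is a positive semidefinite $M'\in\mathcal S(H')$ whose kernel is the restriction of $\ker M$ to $U$.*

*Proof.* Let $M'$ be the generalized Schur complement onto $U$. Only its signs need checking, and to compute $M'_{uv}$ we may assume $U=\{u,v\}$. If there is no $u$–$v$ path, the entry is zero.

Suppose that all $u$–$v$ paths have the same sign, and let $R$ be their union. Add a new edge $uv$ of that sign. Together with $R$ it forms a block whose cycle space is generated by the cycles through the new edge. Hence $R$ is balanced.

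Each component of $G-V(R)$ has at most one neighbor in $R$, so eliminating it changes only the diagonal. After switching, what remains is an irreducible positive semidefinite matrix with nonpositive off-diagonal entries. By the Perron–Frobenius theorem, its proper principal submatrices have nonnegative inverses, positive within each component. Thus $M'_{uv}<0$ after switching, as required. ∎

Call $M$ *robust* if all $u_v$ are nonzero and $\Gamma-\{v:u_v\in W\}$ is connected for every subspace $W$ with $\dim W\le d/2$.

**Lemma 3.3.** *If $d\ge4^md_0$ with $d_0\ge1$, then $M$ has $m$ nonzero kernel vectors with disjoint supports, or a robust principal submatrix of nullity at least $d_0$.*

*Proof.* Delete the vertices with $u_v=0$. Suppose that $W$ violates robustness, and put $U=\{v:u_v\notin W\}$. Then $M[U]$ has nullity at least $d/2$ and splits into at least two diagonal blocks, each singular. Keep a kernel vector from a block of least nullity. Repeat on the union of the other blocks, which has nullity at least $d/4$. ∎

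### 3.2 Short odd cycles

The next lemma finds odd cycles on which kernel vectors change sign only a few times, even after linear conditions are imposed. Its first step is in the spirit of Forster's isotropic position [8]. Its second step uses padded partitions to localize eigenvectors, an idea used by Lee, Oveis Gharan and Trevisan [16].

**Lemma 3.4.** *For every $h$ there is $L$ such that, for every $m\ge2$, there is $d_0$ with the following property. Let $M$ be robust with $d\ge d_0$, and let $\Gamma$ have no $K_h$ minor. Then $\Gamma$ has $m$ disjoint odd cycles such that each subspace $W$ has at most $3\dim W$ exceptional cycles among them, in the following sense. For any two nonexceptional cycles $C,C'$, there is $x\in\ker M$ with*
$$V(C\cup C')\subseteq\operatorname{supp}x=\{v:u_v\notin W\},$$
*and at most $2L$ edges of $C\cup C'$ lie outside $\Gamma_x$.*

*Proof.* Assume $d\ge4$ and put $q=\lfloor d/2\rfloor$. Sums over $e=ij$ run through the edges of $\Gamma$.

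*Step 1: choice of coordinates.* For a $d\times d$ matrix $X\succeq O$, define
$$\Phi(X)=\sum_{e=ij}|M_{ij}|\Big(\sqrt{(u_i^TXu_i)(u_j^TXu_j)}-\sigma_eu_i^TXu_j\Big).$$
This function is continuous, nonnegative, concave and homogeneous of degree one. Hence it is monotone in the semidefinite order.

Let $P$ be an orthogonal projection of rank $d-q\ge2$. If $\Phi(P)=0$, robustness makes all nonzero vectors $Pu_v$ parallel, which is impossible. By compactness, $\Phi(P)\ge c>0$ for all such $P$.

If $O\prec X\preceq I$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, it follows that $\Phi(X)\ge c\lambda_{d-q}$. Also $\det X\le\lambda_{d-q}^q\lambda_d$. Therefore
$$\Phi(X)(\det X)^{-1/q}\ge c\lambda_d^{-1/q},$$
and the left side attains its minimum over $O\prec X\preceq I$. Change coordinates so that a minimizer becomes $I$.

Put $\hat u_i=u_i/|u_i|$. Let the *length* $\ell_e\in[0,\pi]$ be the angle between $\hat u_i$ and $\sigma_e\hat u_j$, and set
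$$\omega_e=|M_{ij}||u_i||u_j|,\qquad\mu_e=\omega_e(1-\cos\ell_e),\qquad\Phi=\Phi(I)=\sum_e\mu_e>0.$$
The kernel equations give $M_{ii}|u_i|^2=\sum_{e\ni i}\omega_e\cos\ell_e$. Consequently, for any vector with entries $y_i=|u_i|c_i$,

$$y^TMy=\sum_{e=ij}\big[\omega_e(c_i-\sigma_ec_j)^2-\mu_e(c_i^2+c_j^2)\big].\tag{3}$$

Take a unit vector $\xi$ and $c_i=\xi\cdot\hat u_i$. Then $y\in\ker M$, so (3) vanishes. The derivative of $\Phi(I-s\xi\xi^T)$ at $s=0$ is $-\frac12\sum_e\omega_e(c_i-\sigma_ec_j)^2$. Decreasing the minimizer preserves feasibility, so this derivative is at least $-\Phi/q$. We conclude that

$$\sum_{e=ij}\mu_e\big[(\xi\cdot\hat u_i)^2+(\xi\cdot\hat u_j)^2\big]\le2\Phi/q\qquad\text{for all unit }\xi.\tag{4}$$

*Step 2: one short cycle.* Let $L=2\Delta+\pi$, with $\Delta$ from (G2). Let $0<\delta\le1$, and let $F$ be a subspace with $\dim F\le\delta^4q/1000$ and orthogonal projection $P_F$. Let $\Gamma'$ be the subgraph induced by the vertices with $|P_F\hat u_i|<\delta$. We claim that $\Gamma'$ has an odd cycle of length at most $L$.

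Suppose not, and apply (G2) to $\Gamma'$. Every part is balanced. Indeed, if a part contained an odd cycle, we could join its vertices to one of them by shortest paths and obtain an odd closed walk of length at most $2\Delta+\pi$.

For a part $R$ and $i\in R$, define
$$\eta_i=\min\{1,\,2-2|P_F\hat u_i|/\delta\},\qquad\varphi_i^R=\eta_i\min\{1,\operatorname{dist}_{\Gamma'}(i,V(\Gamma')\setminus R)\}.$$
Put $\varphi_i^R=0$ for $i\notin R$, put $\eta_i=0$ outside $\Gamma'$, and write $\varphi_i=(\varphi_i^R)_R$. Apply (3) with $c_i=\pm\varphi_i^R$, using signs that switch all edges of $R$ to even. Summing over the parts gives

$$0\le\sum_{e=ij}\big[\omega_e|\varphi_i-\varphi_j|^2-\mu_e(|\varphi_i|^2+|\varphi_j|^2)\big].\tag{5}$$

We use the inequality $\omega_e\ell_e^2\le\pi^2\mu_e/2$. Call $e=ij$ *good* if $\eta_i=\eta_j=1$.

A good edge contributes at most $2\omega_e\ell_e^2\le\pi^2\mu_e$ to (5). If the ball of radius $5$ about $i$ lies in one part, it contributes exactly $-2\mu_e$. Its expected contribution is thus at most $(\pi^2-22)\mu_e/12\le-\mu_e$.

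Any other edge has $|\varphi_i-\varphi_j|\le(2/\delta+\sqrt2)\ell_e$, so it contributes at most $80\mu_e/\delta^2$. It also has an end with $|P_F\hat u_i|>\delta/2$. By (4), these edges have total $\mu$-weight at most $8\Phi\dim F/(\delta^2q)$.

The expectation of the sum in (5) is therefore at most
$$-\Phi+648\,\Phi\dim F/(\delta^4q)<0.$$
This contradiction proves the claim.

*Step 3: many cycles.* Put $\delta=1/(2m)$. On a cycle of length at most $L$, we can select at most $L/\delta+1$ of the vectors $\hat u_i$ so that every other one is, up to sign, within $\delta$ of a selected one. Apply Step 2 $m$ times, with $F$ spanned by the vectors selected so far. This is possible if $d_0$ is large. Vertices $i,j$ on different cycles then satisfy $|\hat u_i\cdot\hat u_j|\le1/m$. In particular, the cycles are disjoint.

Given $W$, let $P$ be the projection onto $W^\perp$. Call a cycle exceptional if one of its vertices has $|P\hat u_i|<1/2$. Pick one such vector from each exceptional cycle. Their Gram matrix has norm at most $2$, so their squared projections onto $W$ sum to at most $2\dim W$. Each of these exceeds $3/4$. Hence at most $3\dim W$ cycles are exceptional.

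Finally, put $x_v=\xi\cdot Pu_v$ for a standard Gaussian vector $\xi$. Almost surely $x$ has the required support. For an edge $e=ij$ of a nonexceptional cycle, the angle between $P\hat u_i$ and $\sigma_eP\hat u_j$ is at most $\pi\ell_e$. So $e\notin\Gamma_x$ with probability at most $\ell_e$. The expected number of such edges in $C\cup C'$ is at most $2L$. ∎

## 4 Almost embedded structures

Let $H$ be $\alpha$-almost embedded, with parallel edges allowed, and let $H'$ be a signed subgraph of $H$. We show that, if $H'$ has few contractible odd cycles, then kernel vectors cannot take arbitrary values on a large well-linked set.

### 4.1 Odd cycles in an annulus

For $v\in V(H_1)$, let $I_v$ be the arc of $\partial\Sigma$ running through the consecutive points $w_i$ with $v\in X_i$. The *shadow* of a cycle $C$ is its part in $H_0$ together with the arcs $I_v$ for $v\in V(C)\cap V(H_1)$. It is connected.

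The cycle is *trivial* if every simple closed curve in its shadow bounds a disc in $\Sigma$. Its *filling* is then the union of the shadow and these discs. We call $H'$ *$k$-tame* if it has no $k$ trivial odd cycles with disjoint fillings. A *core* of an annulus is a simple closed curve that is not contractible in it.

**Lemma 4.1.** *For all $\alpha,k$ and $q\ge2$ there is $m$ with the following property. If $H'$ is $k$-tame, then any $m$ disjoint odd cycles of $H'$ include cycles $C_1,\dots,C_q$ such that:*

- *they are drawn, in this order, as cores of a closed annulus in the interior of $\Sigma$ bounded by $C_1$ and $C_q$;*
- *every odd cycle of $H'$ drawn in this annulus is a core.*

*Proof.* Making every bag a clique leaves $H$ $\alpha$-almost embedded. By (G3) and (G1), a fixed proportion of the cycles are pairwise nonadjacent in the resulting graph. Their shadows are disjoint.

Suppose that many of these cycles are trivial. Two of them have disjoint fillings unless the shadow of one lies inside a disc bounded by a curve in the other. Tameness and Dilworth's theorem give a long nested chain. Every shadow in the chain except the outermost avoids $\partial\Sigma$, and so is the drawn cycle itself.

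Otherwise, many of the shadows contain a noncontractible simple closed curve. Disjoint curves of this kind fall into boundedly many classes of parallel curves (see [19]). Take a large class. Apart from the first and the last, its shadows lie in the interior of an annulus, and so are again the drawn cycles themselves.

In both cases we obtain $kq$ cycles that are cores of an annulus in the interior of $\Sigma$. Divide them into $k$ consecutive groups, which span disjoint annuli. If each of these annuli contained an odd cycle that is not a core, $H'$ would not be $k$-tame. ∎

**Lemma 4.2.** *In a graph drawn in a closed annulus, let $F$ be a tree. Let $z_1,\dots,z_s$ be vertices outside $F$, each forming a core cycle with a path of $F$. Fix one boundary circle. The vertices can be numbered so that, among paths avoiding $F$:*

- *every $z_a$–$z_c$ path contains $z_b$ whenever $a<b<c$;*
- *every path from any $z_a$ to the fixed boundary circle contains $z_s$.*

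*Proof.* Enlarge the annulus slightly and contract $F$ to a point. The cycles become cores that meet only at this point. They are therefore linearly ordered from one boundary circle to the other. A path avoiding $F$ can meet the $b$th core only at $z_b$. ∎

### 4.2 A bound on the kernel

The second case of the following proof ends with a variant of van der Holst's $K_{3,3}$ argument [11].

**Proposition 4.3.** *For all $\alpha,k,\zeta$ there is $\tau$ with the following property. Let $H'$ be $k$-tame and let $M\in\mathcal S(H')$ be positive semidefinite. Then there is no set $T\subseteq V(H')$ with $|T|=\rho(T)=\tau$ such that*

$$\min\{|T\cap A|,|T\cap A'|\}\le|A\cap A'|+\zeta\quad\text{for all separations }(A,A')\text{ of }H'.\tag{6}$$

*Proof.* Suppose that $T$ exists. Extend its vectors to a basis using a set $T_1$ of further vertices, and delete the rows and columns indexed by $T_1$. The resulting matrix has nullity $\tau$, and the support of each of its nonzero kernel vectors meets $T$. Apply Lemma 3.3 to this matrix. For large $\tau$, one of two cases occurs.

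*Case 1: there are many kernel vectors $x_i$ with disjoint supports $K_i$.*

By Lemma 3.1(a), we may assume that each $\Gamma_{x_i}$ is connected. By (G1), we may assume that the $K_i$ are pairwise nonadjacent in $H'$. Each $K_i$ meets $T$.

Assign distinct neighbors $z_i\notin K_i$ to as many of the $K_i$ as possible. Each unassigned $K_i$ becomes a component when the assigned vertices are deleted. Dividing these components evenly and applying (6) shows that many $K_i$ are assigned.

By Lemma 3.1(b), each assigned set $K_i\cup\{z_i\}$ contains an odd cycle $C_i$. Apply Lemma 4.1 with $q=2\zeta+12$, and renumber.

Let $1<i<q$. The connected set $K_i\cup\{z_i\}$ lies strictly between $C_{i-1}$ and $C_{i+1}$. Every neighbor of $K_i$ forms an odd cycle, and hence a core, with a path in a fixed spanning tree of $\Gamma_{x_i}$. By Lemma 4.2, a single neighbor $z_i^+$ meets all paths from $C_i$ to $C_{i+1}$ in the annulus between them.

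Put $b=\zeta+7$. Then $\{z_2^+,z_b^+\}$ separates the sets $K_j$ with $4\le j<b$ from the sets $K_j$ with $b+1<j<q$. Each group contains at least $\zeta+3$ vertices of $T$. This contradicts (6).

*Case 2: there is a robust principal submatrix of large nullity $d$.*

From now on $\Gamma$, $u_v$ and $\rho$ refer to this submatrix. By (G3), Lemma 3.4 applies with a constant $L$ depending only on $\alpha$. Put
$$N=\lfloor8L^2\rfloor+1,\qquad q=12N+3.$$
We take $d\ge6N$ so large that Lemma 3.4 supplies enough cycles for Lemma 4.1. Let $C_1,\dots,C_q$ be the resulting cycles.

Starting from a vertex of the middle cycle $C_{6N+2}$, grow a connected set $Y$ in $\Gamma$ until $\rho(Y)=N$. Let $N(Y)$ be its set of neighbors in $\Gamma-Y$. Choose $Y'\subseteq N(Y)$ maximal subject to $|Y'|\le N$ and its vectors being independent modulo $\langle Y\rangle$. Put
$$W=\langle Y\cup Y'\rangle,\qquad V_W=\{v:u_v\in W\}.$$

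We claim that $\Gamma-Y$ has $N$ disjoint paths from $N(Y)\cap V_W$ to the complement of $V_W$. Otherwise, by Menger's theorem, a set $S$ with $|S|<N$ meets all such paths. Choose $v^*$ with $u_{v^*}\notin W+\langle S\rangle$.

- If $|Y'|=N$, some $y'\in Y'$ has $u_{y'}\notin\langle Y\cup S\rangle$. Robustness gives a $y'$–$v^*$ path avoiding $Y\cup S$.
- If $|Y'|<N$, then $N(Y)\subseteq V_W$. Some $y\in Y$ has $u_y\notin\langle S\rangle$, so there is a $y$–$v^*$ path avoiding $S$. Take its part after the last vertex in $Y$.

Either path contradicts the choice of $S$, and the claim follows. Let $R_1,\dots,R_N$ be the maximal initial segments of the $N$ paths inside $V_W$, and let $z_a$ be the last vertex of $R_a$.

At most $6N$ cycles are exceptional for $W$. So there are nonexceptional cycles $C,C'$ on opposite sides of the middle cycle. Let $x$ be given by Lemma 3.4. The connected set $Y\cup R_1\cup\dots\cup R_N$ lies in $V_W$. It therefore avoids $C\cup C'$ and lies strictly between these cycles.

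Consider the part of $\Gamma_x$ drawn in the closed annulus between $C$ and $C'$, and call its components *domains*. By robustness and Lemma 3.1(a), $\Gamma_x$ is connected, so each domain meets $C\cup C'$. Each of these two odd cycles has an edge outside $\Gamma_x$, and together they have at most $2L$ such edges. Hence there are at most $2L$ domains.

By Lemma 3.1(b), each $z_a$ has an edge $e=z_av$ with $\sigma_ex_v>0$ into a domain $D_a^+$, and one with $\sigma_ex_v<0$ into a domain $D_a^-$. Since $N>8L^2$, three indices, say $1,2,3$, give the same pair $(D^+,D^-)$.

If $D^+\ne D^-$, then $Y,D^+,D^-$ and $R_1,R_2,R_3$ form a $K_{3,3}$ minor in the annulus, which is impossible.

If $D^+=D^-$, let $F$ be a spanning tree of this domain. Each of $z_1,z_2,z_3$ forms an odd cycle, and hence a core, with a path of $F$. But any two of them are joined through $Y$ by a path avoiding both $F$ and the third. This contradicts Lemma 4.2. ∎

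## 5 QCQPs with arbitrary signed structures

### 5.1 A tangle from the dual SDP

The next proof follows the usual construction of a tangle from large treewidth, with the size of a separator measured by $\rho$.

**Lemma 5.1.** *If $r(G)>7\theta$, there are a positive semidefinite $M\in\mathcal S(G)$ and a tangle of order $\theta$ with the following property. For each $S$ with $\rho(S)<\theta$, the graph $G-S$ has a component $K(S)$ that is not small. These components satisfy $K(S')\subseteq K(S)$ whenever $S\subseteq S'$.*

*Proof.* The matrices dominated by a positive semidefinite matrix of rank at most $7\theta$ form a closed set. So some $X\succ O$ lies outside this set. Maximize $\sum_{e=ij}\sigma_eY_{ij}$ over all $Y\succeq O$ dominating $X$.

The feasible set is compact and contains $X\succ O$, and all constraints other than $Y\succeq O$ are affine. Hence an optimal $Y$ and Lagrange multipliers exist. They give a diagonal matrix $\Lambda$ and numbers $\lambda_e\ge0$ with
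$$M=\Lambda-\sum_{e=ij}(1+\lambda_e)\sigma_e(\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T)\succeq O,\qquad MY=O.$$
Thus $M\in\mathcal S(G)$ and $\operatorname{rank}Y[S]\le\rho(S)$ for all $S$.

Call a tree decomposition *narrow* if all its bags have $\rho\le7\theta$. The graph $G$ has no narrow decomposition. Otherwise we could realize $Y$ on each bag by vectors in $\mathbb R^{7\theta}$, aligning each bag with its parent by an orthogonal map. The resulting Gram matrix would dominate $X$.

Say that a set $T$ with $|T|=\rho(T)=6\theta$ *splits* if some separation satisfies
$$\rho(A\cap A')<\theta,\qquad|T\setminus A|\ge\theta,\qquad|T\setminus A'|\ge\theta.$$
Suppose that every such $T$ splits. We show by induction on $|U|$ that, whenever $S\subseteq U\subseteq V$ and $\rho(S)\le6\theta$, the graph $G[U]$ has a narrow decomposition with $S$ inside a bag.

If $\rho(U)\le7\theta$, one bag suffices. Otherwise choose $T\subseteq U$ as above with $\langle S\rangle\subseteq\langle T\rangle$. Let $(A,A')$ split $T$, and put $C=A\cap A'$. By Lemma 3.1(c),
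$$\langle S\cap A\rangle\subseteq\langle T\setminus A'\rangle+\langle C\rangle.$$
So $(S\cap A)\cup(C\cap U)$ has $\rho\le6\theta$, and induction applies to it inside $U\cap A\ne U$. The same holds for $A'$. Join the two decompositions through the bag $S\cup(C\cap U)$. This completes the induction, and $U=V$ gives a contradiction.

Hence some $T$ does not split. Orient each separation of order less than $\theta$ so that $|T\setminus A'|<\theta$. Small sets then contain fewer than $2\theta$ vertices of $T$, so this is a tangle.

Let $\rho(S)<\theta$, so that $|T\cap S|<\theta$. Exactly one component of $G-S$ contains at least $2\theta$ vertices of $T$, since otherwise the components could be grouped to split $T$. Take this component as $K(S)$. ∎

### 5.2 Construction of the minor

A *handle* on a grid consists of an odd cycle disjoint from the grid and two disjoint paths from this cycle to the top row, meeting the grid only in their ends.

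**Lemma 5.2.** *For every $t$ there is $s$ such that an arbitrarily signed grid with at least $s$ rows and $s$ disjoint handles has a $D_t$ minor.*

*Proof.* Each handle spans an interval of the top row. By Ramsey's theorem, many of these intervals are pairwise disjoint, pairwise nested, or pairwise crossing.

In the last two cases all left ends precede all right ends, and handles with consecutive left ends have consecutive right ends. Pair consecutive handles and join their right ends along the top row. Delete the rest of the grid to the right of the last left end. So in every case we obtain many handles with disjoint intervals.

Contract each handle to a pair of parallel edges, and merge columns. For large $s$, this gives a $2t^2\times2t^2$ grid in which every edge of the top row is present with both signs. Below the top row, take a $(2t-1)\times(2t-1)$ array of $t\times t$ subgrids.

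If one subgrid is balanced, extend its columns to the top row. Switch the subgrid and these extensions to even, and contract the extensions. This gives $D_t$.

Otherwise every subgrid is 2-connected and contains an odd cycle. Contract the subgrids whose two array coordinates are odd to single vertices. Each subgrid between two of them contracts to a pair of parallel edges joining them. This gives the $t\times t$ grid with all edges doubled, which contains $D_t$. ∎

**Lemma 5.3.** *Let $Y\subseteq V$ with $3|Y|+2<\theta$. There is a set $Z(Y)$ of at most $3|Y|$ vertices with the following property. If $Z\supseteq Z(Y)$ and $|Z|\le\theta-2$, then adding any two vertices of $B_Z$ to $Y$ raises its rank in the tangle matroid by two.*

*Proof.* Let $F$ be the closure of $Y$. For each $v\in\partial F$, choose a neighbor $v'\notin F$. Let $F^*$ be the closure of $F$ and all these $v'$. Put $Z(Y)=\partial F\cup\partial F^*$. By (2), this set has the stated size, and $B_Z$ avoids $F^*$.

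Let $a\in V(B_Z)$, and let $F_a$ be the closure of $F\cup\{a\}$. Since $a\notin F^*$, the exchange property shows that $F_a$ contains no $v'$. Hence $\partial F\subseteq\partial F_a$, and (2) gives $|\partial F_a\setminus Z|\le1$. So $F_a$ contains at most one vertex of $B_Z$, namely $a$. ∎

A family of connected subgraphs of $G$, called *patches*, is *$n_0$-thin* if there are no $n_0$ disjoint patches and $n_0$ disjoint connected subgraphs of $G$ such that each of the former meets each of the latter.

**Lemma 5.4.** *For all $t,n_0,\alpha$ there are $k_1,\zeta$ with the following property. Let $G$ have no $D_t$ minor, a tangle of sufficiently large order, and an $n_0$-thin family of patches. Let $|Z_0|\le\alpha$. Then there is $Z\supseteq Z_0$ with $|Z|\le\zeta$ such that no $k_1$ disjoint patches each contain an odd cycle of $B_Z$.*

*Proof.* By the Kővári–Sós–Turán theorem, $k$ disjoint patches and at most $2k$ disjoint connected subgraphs form only $o(k^2)$ intersecting pairs. Take $s$ from Lemma 5.2, then $k$ large in terms of $s$ and $n_0$, and then $k_1$ large in terms of $k$. Put $\zeta=\alpha+6kk_1$.

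Suppose that the conclusion fails. We construct $k$ batches of patches in turn. Let $Y$ be the set of vertices marked so far, and put $Z=Z_0\cup Z(Y)$. The next batch consists of $k_1$ disjoint patches, each containing an odd cycle of $B_Z$. Mark two vertices on each of these cycles.

Choose one patch at random from each batch. Any two chosen patches meet with probability $o(1)$ as $k_1\to\infty$, so some choice gives $k$ disjoint patches. By Lemma 5.3, their $2k$ marked vertices are independent.

Apply (G4) with $g=2ks$. Each marked vertex lies at the top of its own column of branch sets. Take $k$ disjoint horizontal bands, each consisting of $s$ consecutive rows. Now choose $s$ of the patches and one band at random. With probability $1-o(1)$ as $k\to\infty$, no chosen patch meets the chosen band or a column belonging to another chosen patch.

For each chosen odd cycle, take paths down its two columns from the marked vertices to the band. Retain the part of each path from its last vertex on the cycle onward. After the branch sets of the band are contracted, we have $s$ disjoint handles on a grid with $s$ rows. Lemma 5.2 gives a $D_t$ minor, a contradiction. ∎

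### 5.3 Patches from an almost embedding

Let $Z_0,U$ be as in (G6). Let $H$ be the torso with each edge replaced by two parallel copies. We assign every edge with both ends in one bag to $H_1$.

A *face* is a component of $\Sigma\setminus(H_0\cup\partial\Sigma)$. It is *outer* if its boundary contains an arc of $\partial\Sigma$, and *inner* otherwise. Form $H^+$ by adding the following *centers* to $H$:

- for each inner face, a vertex adjacent to all vertices on that face;
- one vertex $c_\infty$ adjacent to $V(H_1)$ and to all vertices on outer faces.

The graph $H^+$ is a minor of an $(\alpha+2)$-almost embedded graph. To see this, give each outer face its own new vertex on $\partial\Sigma$, joined to the vertices on that face. Its bag consists of itself and a neighboring bag. Add $c_\infty$ to all bags, and contract the new vertices into it.

A cycle $J$ of $H$ is *local* if all its vertices are adjacent to a single center. Its *patch* $G_J$ is the subgraph of $G$ induced by $V(J)$ and all flaps adjacent to both ends of some edge of $J$. It is connected.

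**Lemma 5.5.** *These patches are $n_0$-thin for some $n_0=n_0(\alpha)$.*

*Proof.* Suppose that many disjoint connected subgraphs $P_i$ each meet many disjoint patches $G_{J_j}$. Discard the $P_i$ that meet $Z_0$. No remaining $P_i$ lies inside a flap, because it meets two disjoint patches. Thus $P_i'=V(P_i)\cap U$ is nonempty and connected in $H$, and it meets or is adjacent to every $J_j$. We may keep $p$ members of each family, with $p$ large, so that the centers of the $J_j$ are all distinct or all equal.

Suppose that they are distinct. Retain each $P_i'$ independently with probability $1/2$. Use as branch sets the retained $P_i'$ and, for each $j$, the center of $J_j$ together with the vertices of $J_j$ outside the retained sets. Each pair $(i,j)$ gives an edge with probability at least $1/4$. So $H^+$ has a minor with at most $2p$ vertices and at least $p^2/4$ edges. This contradicts (G1) and (G3).

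Suppose that they are equal. Let $R$ be the union of the $J_j$, spanning trees of the $P_i'$, and one connecting edge for each disjoint pair $P_i',J_j$. The sets $P_j'\cup V(J_j)$ form a bramble in $R$ of order at least $p/2$. Hence $R$ has a large grid minor.

Every cycle of $R$ meets some $J_j$. After we merge the branch sets of the grid in $2\times2$ groups, every branch set is therefore adjacent to the common center. This contradicts (G3). ∎

**Lemma 5.6.** *Let $Z$ be given by Lemma 5.4 for these patches, and put $U'=U\cap V(B_Z)$. Let $H'$ be the signed graph obtained from $G-Z$ and $U'$ as in Lemma 3.2. Then $H'$ is a $(k_1+\alpha\zeta)$-tame subgraph of $H$.*

*Proof.* A path of $G-Z$ with both ends in $B_Z$ lies in $B_Z$. So a path defining an edge of $H'$ is a single edge or has its interior in a flap. Thus $H'\subseteq H$.

Suppose that $H'$ has $k_1+\alpha\zeta$ trivial odd cycles with disjoint fillings. For each such cycle $C$, let $H_C$ consist of $C$ and the part of $H_0$ drawn in its filling. These graphs are disjoint. At most $\alpha\zeta$ of them contain a vertex of $Z$ or a neighbor of a flap that meets $Z$. Discard those, and let $C$ be any remaining cycle.

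We first write $C$ as a sum modulo $2$ of local cycles of $H_C$. Map each $v\in V(H_1)$ to a point $w_i\in I_v$, with each $w_i$ mapped to itself. Map each edge of $H_1$ to the boundary path between the images of its ends. Then $C$ maps to an even-degree subgraph $\gamma$ of $H_0\cup\partial\Sigma$ inside its shadow.

Since $C$ is trivial, $\gamma$ is the sum of the boundaries of some faces in the filling. Add to $C$ the boundaries of the inner faces among them. Each edge of the result lies in $H_1$ or on an outer face. So the result, like each inner face boundary, decomposes into local cycles of $H_C$. This gives the required sum.

For each edge $e$ of $H_C$, choose a path $L_e$ in $G$ between its ends that is a single edge or runs through one flap. It avoids $Z$. For $e\in C$, choose $L_e$ in $B_Z$ with the sign of $e$. Let $\chi(e)$ be the number, modulo $2$, of odd edges of $L_e$ that belong to $B_Z$, and extend $\chi$ additively.

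Since $\chi(C)=1$, some local cycle $J\subseteq H_C$ has $\chi(J)=1$. The sum of the paths $L_e$ for $e\in J$ decomposes into cycles of $G-Z$, and each of these lies in one block. One of them is therefore an odd cycle of $B_Z$ inside $G_J$.

Finally, the patches obtained from different cycles $C$ are disjoint. A common flap would have at least four neighbors in $U$, so these neighbors would lie in one bag. The two edges concerned would then belong to $H_1$, and hence to the two cycles themselves. The shadows of these cycles would meet.

We have found $k_1$ disjoint patches containing odd cycles of $B_Z$. This contradicts the choice of $Z$. ∎

### 5.4 Proof of Theorem 2.2(i)

Given $t$, choose the following constants in order: $h$ from (G5), $\alpha$ from (G6), $n_0$ from Lemma 5.5, and $k_1,\zeta$ from Lemma 5.4. Take $\tau$ from Proposition 4.3 with $k=k_1+\alpha\zeta$. Let $\theta>h+\alpha+\zeta+2\tau+2$ be large enough for (G6) and Lemma 5.4, and put $f(t)=7\theta$.

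Suppose that $G$ has no $D_t$ minor and $r(G)>7\theta$. Take $M$ and the tangle from Lemma 5.1.

Assume first that the tangle controls a $K_h$ minor. By (G5), some $B_Z$ with $|Z|\le h-2$ is balanced. Apply Lemma 3.2 to $M[V\setminus Z]$ and the set $V(B_Z)$. The resulting matrix belongs to $\mathcal S(B_Z)$, so its nullity is at most one. Hence $S=Z\cup V(B_Z)$ has $\rho(S)\le|Z|+1<\theta$. But every component of $G-S$ is small, contradicting Lemma 5.1.

So (G6) applies. Let $Z,U',H'$ be as in Lemma 5.6. Choose $T\subseteq U'$ maximal subject to three conditions: $|T|\le\tau$, the set $T$ is independent in the tangle matroid, and its vectors are linearly independent modulo $\langle Z\rangle$.

We claim that $|T|=\tau$. Otherwise, let $F$ be the closure of $T$ in the tangle matroid, and put
$$S=\partial F\cup\{v:u_v\in\langle Z\cup T\rangle\}.$$
Then $\rho(S)\le\zeta+2\tau$, and $U'\subseteq F\cup S$ by maximality. The component $K(S)$ avoids $\partial F$ and is not small, so it avoids $F$. Hence it avoids $Z\cup U'$.

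The intersection of $K(S)$ with the block $B_Z$ is nonempty, since $K(S)$ is not small. It is connected and avoids $Z_0\cup U$, so it lies in one flap $K_0$. Let $S'$ consist of $S$ and the at most $\alpha$ neighbors of $K_0$ in $U$. Then $K(S')\subseteq K(S)$ either lies in $K_0$ or avoids $Z\cup V(B_Z)$. In both cases it is small. This contradiction proves the claim.

Now apply Lemma 3.2 to $M[V\setminus Z]$ and $U'$. It gives a positive semidefinite matrix in $\mathcal S(H')$ whose kernel vectors take arbitrary values on $T$.

It remains to check (6). Let $(A,A')$ be a separation of $H'$ of order $p$, where we may assume $p\le\tau$. The neighbors in $U'$ of a component of $G-Z-U'$ are pairwise adjacent in $H'$. So $(A,A')$ extends to a separation of $G$ of order at most $p+\zeta<\theta$. Its small side contains at most $p+\zeta$ vertices of the independent set $T$.

Thus (6) holds, and Proposition 4.3 is contradicted. Hence $r(G)\le f(t)$, and Lemma 2.1(c) completes the proof. ∎

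## 6 Instances

### 6.1 Instances of large rank

We prove Theorem 2.2(ii). The case $k=1$ is trivial. Let $k\ge2$ and $t=2k^2$. Let $R$ be the even grid obtained from $D_t$ by deleting its top row. Divide the top row of $R$ into consecutive intervals $I_1,\dots,I_k$ of $2k$ vertices each.

There is a positive definite $A\in\mathcal S(R)$ such that $A^{-1}[I_b,I_a]$ is invertible for all $a<b$. Indeed, $R$ contains $2k$ disjoint nested paths from $I_a$ to $I_b$. Consider a positive definite matrix whose off-diagonal entries are negative on the edges of these paths and zero elsewhere. The corresponding block of its inverse is a permuted positive diagonal matrix. So each determinant in question is a nonzero rational function of the entries of $A$, and a generic $A$ works.

We next choose vectors $\phi_a$ supported on $I_a$, for $a=1,\dots,k$ in turn. Writing $\psi_a=A^{-1}\phi_a$, we require:

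1. $\phi_a$ has no zero entry on $I_a$, and $\phi_a\cdot\psi_c=0$ for all $c<a$;
2. for all $b>a$ and $v\in I_b$, the restrictions of $\mathbf e_v,\psi_1,\dots,\psi_a$ to $I_b$ are linearly independent.

The equations in condition 1 define a subspace of $\mathbb R^{I_a}$ of dimension $2k-a+1>a$. By condition 2 at the previous step, this subspace lies in no coordinate hyperplane. Since $A^{-1}[I_b,I_a]$ is invertible, each failure of condition 2 confines $\phi_a$ to a subspace of dimension $a$. A generic choice therefore satisfies both conditions.

Form $G_k$ from $R$ by adding vertices $g_1,\dots,g_k$, and joining $g_a$ to each $v\in I_a$ by an edge with the sign of $\phi_a(v)$. This is a minor of $D_t$. To obtain it, switch the top vertices of $D_t$ to give the vertical edges these signs, contract the even top edges above each interval, and delete the other top edges.

Let $P=[\phi_1\cdots\phi_k]$, and put
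$$M=\begin{bmatrix}A&-P\\-P^T&P^TA^{-1}P\end{bmatrix},\qquad K=\begin{bmatrix}A^{-1}P\\I\end{bmatrix}.$$
By condition 1, $P^TA^{-1}P$ is diagonal, so $M\in\mathcal S(G_k)$. Moreover $M\succeq O$, and the $k$ columns of $K$ form a basis of its kernel.

We check the Strong Arnold Property. A symmetric $X$ with $MX=O$ has the form $KCK^T$ with $C$ symmetric. If it vanishes on the diagonal and on all edges, then
$$C_{bb}=0,\qquad\sum_aC_{ab}\,\psi_a|_{I_b}=0\qquad(b=1,\dots,k).$$
For $b=k$, condition 2 shows that the last row and column of $C$ vanish. Continuing with $b=k-1,\dots,1$ gives $C=O$.

Thus $\nu(G_k)\ge k$. Minor-monotonicity of $\nu$ and Lemma 2.1(c) complete the proof. ∎

### 6.2 Example 1.1

All edges in this example are odd. Call the end cycle carrying the chords the *rim*. In any odd cycle, replace each chord by the corresponding three-edge path of the rim. The image is an odd closed walk in the cylinder, so it contains a core.

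Two such images that both meet the rim must intersect. The original cycles then meet or are adjacent in the graph obtained by joining all rim vertices at distance at most three. That graph is almost embedded with an absolute constant. By (G3), only boundedly many disjoint odd cycles meet the rim.

Among any three disjoint odd cycles avoiding the rim, one separates the other two. In contrast, a $D_t$ minor gives $\lfloor t/2\rfloor$ disjoint odd cycles, none of which separates two others. So these graphs exclude a fixed $D_t$, and Theorem 2.2 bounds the rank independently of $n$.

## 7 Concluding remarks

We have shown that a class of sign patterns guarantees SDP solutions of bounded rank exactly when it excludes a grid with one sign-indefinite row. This places the sign conditions for exactness and the treewidth bounds for rank under one criterion. It also shows that the primal and dual parameters bound each other:
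$$\nu(G)\le r(G)\le f\big(2(\nu(G)+1)^2\big).$$

The result is qualitative. Our function $f$ depends on the graph minor structure theorem and on Ramsey-type arguments, so it does not recover the sharp constants known for special classes. Whether $f$ can be chosen polynomial remains open. Another question is the corresponding characterization for complex QCQPs, where each edge carries a set of phases instead of a sign.

## References

[1] I. Abraham, C. Gavoille, A. Gupta, O. Neiman, and K. Talwar. Cops, robbers, and threatening skeletons: padded decomposition for minor-free graphs. *SIAM J. Comput.* 48, 2019.

[2] M. Arav, F. J. Hall, Z. Li, and H. van der Holst. The inertia set of a signed graph. arXiv:1208.5285.

[3] M. Arav, F. J. Hall, Z. Li, and H. van der Holst. A graph minors characterization of signed graphs whose signed Colin de Verdière parameter $\nu$ is two. arXiv:1209.4628.

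[4] G. Azuma, M. Fukuda, S. Kim, and M. Yamashita. Exact SDP relaxations for quadratic programs with bipartite graph structures. arXiv preprint, 2022.

[5] M. Choi, M. Gorsky, G. Kim, C. McFarland, and S. Wiederrecht. Odd-cycle-packing-treewidth: on the maximum independent set problem in odd-minor-free graph classes. arXiv:2511.10019.

[6] Y. Colin de Verdière. Multiplicities of eigenvalues and tree-width of graphs. *J. Combin. Theory Ser. B* 74, 1998.

[7] R. Diestel, K. Kawarabayashi, T. Müller, and P. Wollan. On the excluded minor structure theorem for graphs of large treewidth. *J. Combin. Theory Ser. B* 102, 2012. Numbering as in arXiv:0910.0946.

[8] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 2002.

[9] J. Geelen, B. Gerards, B. Reed, P. Seymour, and A. Vetta. On the odd-minor variant of Hadwiger's conjecture. *J. Combin. Theory Ser. B* 99:20–29, 2009.

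[10] M. Grohe. Local tree-width, excluded minors, and approximation algorithms. *Combinatorica* 23, 2003. Numbering as in arXiv:math/0001128.

[11] H. van der Holst. A short proof of the planarity characterization of Colin de Verdière. *J. Combin. Theory Ser. B* 65, 1995.

[12] S. Kim and M. Kojima. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. *Comput. Optim. Appl.* 26:143–154, 2003.

[13] P. Klein, S. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. *Proc. 25th ACM STOC*, 1993.

[14] M. Kojima, S. Kim, and N. Arima. Local-to-global exactness of SDP relaxations for sparse QCQPs. arXiv:2606.21823.

[15] M. Laurent and A. Varvitsiotis. A new graph parameter related to bounded rank positive semidefinite matrix completions. *Math. Program.* 145, 2014.

[16] J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM* 61, 2014.

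[17] R. Madani, S. Sojoudi, G. Fazelnia, and J. Lavaei. Finding low-rank solutions of sparse linear matrix inequalities using convex optimization. *SIAM J. Optim.* 27, 2017.

[18] D. Marx, P. Seymour, and P. Wollan. Rooted grid minors. *J. Combin. Theory Ser. B* 122, 2017. Numbering as in arXiv:1307.8138.

[19] B. Mohar and C. Thomassen. *Graphs on Surfaces*. Johns Hopkins University Press, 2001.

[20] N. Robertson and P. D. Seymour. Graph minors. X. Obstructions to tree-decomposition. *J. Combin. Theory Ser. B* 52:153–190, 1991.

[21] N. Robertson and P. D. Seymour. Graph minors. XVI. Excluding a non-planar graph. *J. Combin. Theory Ser. B* 89:43–76, 2003.

[22] S. Sojoudi and J. Lavaei. Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure. *SIAM J. Optim.* 24:1746–1778, 2014.

[23] S. Tanigawa. The signed positive semidefinite matrix completion problem for odd-$K_4$ minor free signed graphs. arXiv:1603.08370.
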